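\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{athm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem*{assump}{Assumptions}
\newtheorem*{com}{Comments on the assumptions}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\s}{\mathfrak s}
\newcommand{\kk}{\mathsf k}
\newcommand{\uH}{{\underline H}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\xrightarrow{d}}

\title{Efficient estimation for the mixed fractional Black--Scholes model
with random effects under joint asymptotics}
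\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We estimate the Hurst index $H$ and the two volatilities of a mixed fractional Black--Scholes model from $N$ paths. Each path has its own random drift and is observed over $n$ steps of length $h$. Chebli, Fathallah and Slaoui proved a $\sqrt N$ limit theorem for this problem when $H\in(\frac12,\frac34)$, $h$ is fixed, and first $n$ and then $N$ tend to infinity. We allow every $H\ne\frac12$, every law of the random effects, and every joint behavior of $(N,n,h)$ with $n\ge4$, bounded step, and horizon $T=nh$ bounded away from zero. Consistent estimation is possible if and only if $Nn\to\infty$ when $H\in[\frac14,\frac34]$, and if and only if $NT\to\infty$ otherwise. Under exactly this condition the restricted maximum likelihood estimator is asymptotically normal at the optimal rate, which is $\sqrt{Nn}$ for fixed $h$. It also obeys a finite-sample tail bound that is uniform over all designs, but it is not always efficient. We determine the semiparametric efficiency bound and construct one estimator that attains it in all these regimes.

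\section{Introduction}

A price series may behave like a random walk over short periods and still carry correlations over long ones. The mixed fractional Brownian motion (mfBm) of Cheridito \cite{Che} is a simple Gaussian model with both features. When many series are recorded, one can let them share the noise parameters and give each its own random drift. Such random effects were studied for Brownian equations in \cite{CGS,DGS} and for fractional ones in \cite{EEF}.

We work with the model of Chebli, Fathallah and Slaoui \cite{CFS},
\[
dX^i_t=\phi_iX^i_t\,dt+X^i_t\,dM^i_t,\qquad X_0^i=1,\qquad
M^i_t=\sigma B^i_t+\gamma B^{H,i}_t,\qquad i=1,\dots,N .
\]
The Brownian motions $B^i$, the fractional Brownian motions $B^{H,i}$ and the effects $\phi_i$ are all independent, and the $\phi_i$ have a common unknown distribution function $F$. The log-prices are
\begin{equation}\label{model}
Y^i_t=\theta_it+M^i_t,\qquad \theta_i=\phi_i-\sigma^2/2 .
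\end{equation}
For $H<\frac12$ we take \eqref{model} as the definition of the model. We observe $Y^i_{kh}$ for $0\le k\le n$. We write $T=nh$ for the horizon and $G$ for the law of $\theta_i$.

Much is known about a single path. For fixed $h$, moment estimators are studied in \cite{KLMR,RY}. Likelihood theory for fixed $h$ is developed in \cite{LRR,TYZ} and applied to sums of fractional Brownian motions with drift in \cite{AM}. On a fixed interval with $h\to0$, estimators are given in \cite{DMS} and optimal rates in \cite{CDM}. There the values $H=\frac14$ and $H=\frac34$ are thresholds for equivalence of measures \cite{Che,vZ}. Local asymptotic normality (LAN) for one driftless path with known $\sigma$ is obtained in \cite{CK} for continuous observation and $H>\frac34$. At high frequency it is treated in \cite{C,CS,CSXZ}, separately for the different ranges of $H$, with non-diagonal rate matrices as in \cite{BF}. The general theorem of Chong and Mies \cite{CM} gives LAN and an efficient root of the likelihood equation for one centered stationary Gaussian array whose information grows at least polynomially in $n$.

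For the panel \eqref{model} with $\Theta=(H,\gamma^2,\sigma^2)$ unknown, the only limit theorem we know is \cite[Theorem 1]{CFS}. It assumes $H\in(\frac12,\frac34)$, $\E\phi_1^4<\infty$ and fixed $h$. It states that a moment estimator satisfies $\sqrt N(\widehat\Theta-\Theta)\dto\mathcal N(0,\mathcal C)$ when first $n\to\infty$ and then $N\to\infty$. In fact $\mathcal C=0$ (Remark \ref{zero}), so that theorem identifies neither the rate nor a nondegenerate limit. We improve it in three ways.
\begin{enumerate}
\item We find the order of the Fisher information, uniformly in $(N,n,h)$ and in the parameter, also across $H=\frac14$ and $H=\frac34$ (Proposition \ref{info}).
\item We show that the global maximizer of the restricted likelihood has a nondegenerate Gaussian limit whenever any consistent estimator exists (Theorem \ref{reml}). No order of limits and no moment condition is needed. Either $N$ or $n$ may stay bounded, and the information may diverge arbitrarily slowly.
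\item We construct an estimator that attains the local asymptotic minimax bound for unknown $G$, with the exact constant, in all these regimes (Theorems \ref{eff} and \ref{lam}).
\end{enumerate}

Several ingredients are classical. The restricted likelihood is due to Patterson and Thompson \cite{PT}, and we study its maximizer by the method of Ibragimov and Has'minskii \cite{IH}. For fixed $(n,h)$, the form of our efficiency bound is an instance of the conditional score theory of Lindsay \cite{Lin} and van der Vaart \cite{vdV}; see \cite{PSS} for autoregressive panels. We estimate a score function with the criterion of Cox \cite{Cox} and Hyv\"arinen \cite{Hyv}. The new work lies in making all of this uniform over the designs. It rests on finite-sample comparisons of covariances in the Haar basis, which replace Toeplitz trace approximations.

Section \ref{s2} fixes notation and assumptions. Section \ref{s3} defines the estimators and states the results, and Section \ref{s4} concludes. The proofs are in Section \ref{s5}. The classical theorems they use are recalled in the Appendix.

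\section{Preliminaries, notations and assumptions}\label{s2}

We use the parameter
\[
\beta=(H,\log\gamma^2,\sigma^2)^\top\in\mathcal B:=\big((0,1)\setminus\{\tfrac12\}\big)\times\R\times(0,\infty),
\qquad\text{and put }p=2H-1 .
\]

\subsection{mfBm and step functions}
Let $E_n$ be the space of real functions that are constant on each $[kh,(k+1)h)$, $0\le k<n$, and vanish elsewhere. Let $V_n=\{f\in E_n:\int f=0\}$. The data of subject $i$ are equivalent to the variables
\[
Y^i(f):=\int f\,dY^i=\theta_i\int f+M^i(f),\qquad f\in E_n .
\]
For $f\in V_n$ they do not involve $\theta_i$, and we call them \emph{contrasts}. By the spectral representation of fractional Brownian motion, the covariance of $M^i(f)$ and $M^i(v)$ is
\begin{equation}\label{spec}
\Sigma_\beta(f,v)=\frac1{2\pi}\int_\R\widehat f(\omega)\overline{\widehat v(\omega)}\,\s_\beta(\omega)\,d\omega,
\qquad \s_\beta(\omega)=\sigma^2+\gamma^2c_H|\omega|^{-p},
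\end{equation}
where $c_H=\Gamma(2H+1)\sin(\pi H)$.

\subsection{The restricted likelihood}
Let $\Delta Y^i_k=Y^i_{(k+1)h}-Y^i_{kh}$. The entries of $Z^i=(\Delta Y^i_k-\Delta Y^i_{k-1})_{1\le k<n}$ form a basis of the contrasts. The $Z^i$ are independent centered Gaussian vectors, with a covariance matrix $\mathsf C_\beta$ given by \eqref{spec}. Their log-likelihood and Fisher information are
\[
\mathcal L(\beta)=-\frac N2\log\det\mathsf C_\beta-\frac12\sum_{i=1}^N(Z^i)^\top\mathsf C_\beta^{-1}Z^i,\qquad
\I(\beta)_{kl}=\frac N2\tr\big(\mathsf C_\beta^{-1}\partial_k\mathsf C_\beta\,\mathsf C_\beta^{-1}\partial_l\mathsf C_\beta\big).
\]
We write $\I$ for $\I(\beta)$ at the true value.

\subsection{Notation and assumptions}
Let $L=1+\max\{0,\log(1/h)\}$ and $\alpha(H)=\min\{1,3-4H\}$. Define a measure on $[0,L]$ and its mass by
\[
\mu_H(ds)=NT\,e^{\alpha(H)s}\,ds,\qquad a_H=\mu_H([0,L]).
\]
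For $x\in\R^3$ put
\begin{equation}\label{Q}
e_x(s)=\sqrt{x_1^2+(x_2-2x_1s)^2},\qquad
Q_H(x)=\int e_x^2\,d\mu_H+a_{1-H}\,x_3^2,\qquad
\lambda=\min_{|x|=1}Q_H(x).
\end{equation}
Limits are taken along arbitrary sequences of $(N,n,h,\beta,G)$, whose index is suppressed.

\begin{assump}\leavevmode
\begin{itemize}
\item[(A1)] $\beta$ belongs to a given compact set $K\subset\mathcal B$.
\item[(A2)] $N\ge1$, $n\ge4$, $h\le C_0$ and $T\ge1/C_0$, for a given constant $C_0$.
\item[(A3)] $\lambda\to\infty$, and $\beta$ stays in a compact subset of the interior of $K$.
\end{itemize}
\end{assump}

Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $K$ and $C_0$. Inequalities between symmetric matrices or forms are in the positive semidefinite order. The derivative in $\beta$ in direction $x$ is $\partial_x$.

\begin{com}\leavevmode
\begin{itemize}
\item The value $H=\frac12$ must be excluded, since only $\sigma^2+\gamma^2$ is identified there. Knowledge of $K$ is not required in \cite{CFS}; Remark \ref{noK} removes it whenever $NT\to\infty$.
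\item (A2) covers a fixed step, a fixed number of observations per path, and high-frequency sampling on a fixed or growing interval.
\item The condition $\lambda\to\infty$ is made explicit in \eqref{cond}, and it is necessary by Theorem \ref{reml}(iii).
\end{itemize}
\end{com}

\section{Estimation procedure}\label{s3}

\subsection{Estimation of the model parameters from the contrasts}

\begin{prop}\label{info}
Under (A1) and (A2), $x^\top\I x\asymp Q_H(x)$ for all $x\in\R^3$. For fixed $H$, the inverse variances $1/(\I^{-1})_{kk}$ have the following orders, with constants that may also depend on $H$.
\begin{center}
\begin{tabular}{llll}
\toprule
 & $H$ & $\log\gamma^2$ & $\sigma^2$\\
\midrule
$0<H<1/4$ & $Nn$ & $Nn/L^2$ & $NT$\\
$H=1/4$ & $Nn$ & $Nn/L^2$ & $NTL$\\
$1/4<H<1/2$ & $Nn$ & $Nn/L^2$ & $NTh^{1-4H}$\\
$1/2<H<3/4$ & $NTh^{4H-3}$ & $NTh^{4H-3}/L^2$ & $Nn$\\
$H=3/4$ & $NTL^3$ & $NTL$ & $Nn$\\
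$3/4<H<1$ & $NT$ & $NT$ & $Nn$\\
\bottomrule
\end{tabular}
\end{center}
In particular, for fixed $H$,
\begin{equation}\label{cond}
\lambda\to\infty\iff
\begin{cases}Nn\to\infty&\text{if }H\in[\frac14,\frac34],\\ NT\to\infty&\text{otherwise.}\end{cases}
\end{equation}
\end{prop}

Let $\widehat\beta$ be any measurable maximizer of $\mathcal L$ over $K$.

\begin{theorem}\label{reml}
Assume (A1) and (A2), and let $G$ be arbitrary.
\begin{enumerate}
\item[(i)] For all $r>0$, \ $\PP\big(|\I^{1/2}(\widehat\beta-\beta)|\ge r\big)\le C\exp(-c\,r^{2/9})$.
\item[(ii)] Under (A3),
\[
\I^{1/2}(\widehat\beta-\beta)\dto\mathcal N(0,I_3)
\]
with convergence of all moments, and $\I^{-1/2}\I(\widehat\beta)\I^{-1/2}\to I_3$ in probability.
\item[(iii)] Fix $G$ and an interior point $\beta$ of $K$. If $\lambda\not\to\infty$, there is no estimator that is consistent at $(\beta',G)$ for all $\beta'$ in a neighborhood of $\beta$.
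\end{enumerate}
\end{theorem}

Since $\beta$ may vary along the sequence, (ii) gives confidence ellipsoids that are valid without knowing which row of the table applies. For fixed $h$ we have $\I\asymp Nn\,I_3$. By the delta method, the estimator of $\Theta=(H,\gamma^2,\sigma^2)$ is then jointly asymptotically normal at rate $\sqrt{Nn}$ as soon as $Nn\to\infty$.

\begin{rem}\label{zero}
The estimator of \cite{CFS} depends on four moments $(V,\xi,\eta,\zeta)$ only through $\xi-h^2V$, $\eta-h^2V$ and $\zeta-4h^2V$. Its Jacobian $J$ therefore annihilates $\mathcal H=(1,h^2,h^2,4h^2)^\top$. The covariance in \cite[Theorem 1]{CFS} is $\mathcal C=\operatorname{Var}(\theta_1^2)\,J\mathcal H\mathcal H^\top J^\top$, so it is zero.
\end{rem}

\begin{rem}\label{noK}
Let $\beta$ be fixed and $NT\to\infty$. Take increasing compact sets $K_m$ whose interiors cover $\mathcal B$. By (i) and the bound $\I\ge cNT\,I_3$, if $\beta\in K_m$ then the maximizer over $K_m$ lies within $1/m$ of $\beta$, except with probability at most $C_m\exp(-c_m(NT)^{1/9})$. Let $m=m(NT)\to\infty$ so slowly that this bound tends to zero. With probability tending to one, the maximizer over $K_m$ is then a maximizer over a fixed compact neighborhood of $\beta$. The limit laws in Theorems \ref{reml} and \ref{eff} thus hold without prior bounds on $\beta$.
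\end{rem}

\subsection{Efficient estimation of the model parameters}

The contrasts leave out one linear statistic per subject. We take it to be the generalized least squares estimator of the drift,
\[
S_i(\beta)=Y^i(\kk_\beta),\qquad
\kk_\beta=\operatorname{argmin}\Big\{\Sigma_\beta(f,f):f\in E_n,\ \int f=1\Big\},\qquad
\tau^2=\Sigma_\beta(\kk_\beta,\kk_\beta).
\]
At the true value, $S_i:=S_i(\beta)$ has density $g=G*\varphi_\tau$. Here $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density, and $\varphi=\varphi_1$. Put
\[
\psi=g'/g,\qquad \J=\E\,\psi(S_1)^2,\qquad \Omega(\beta)=\operatorname{Cov}_\beta\big(\nabla S_1(\beta)\big).
\]
The entries of $\nabla S_1(\beta)$ are contrasts, so $\Omega$ is a known function of $\beta$. The efficient information will turn out to be
\begin{equation}\label{Istar}
\I_*=\I+N\J\,\Omega(\beta).
\end{equation}

\begin{prop}\label{gain}
Under (A1) and (A2), $\I\le\I_*\le\big(1+C\sqrt{N/\lambda}\big)\I$ and $\I_*\neq\I$.
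\end{prop}

To recover the second term of \eqref{Istar} we estimate $\psi$. Let $\widehat S_i=S_i(\widehat\beta)$ and $\widehat\psi=\widehat z*\varphi$, where $\widehat z$ minimizes
\begin{equation}\label{sm}
\frac1N\sum_{i=1}^N\Big[(z*\varphi)(\widehat S_i)^2+2(z*\varphi)'(\widehat S_i)\Big]+N^{-1/8}\|z\|_2^2
\end{equation}
over $z\in L^2(\R)$. The minimizer lies in the span of the functions $\varphi(\cdot-\widehat S_i)$ and $\varphi'(\cdot-\widehat S_i)$, so it solves a finite linear system. Define
\[
\widehat\J=-\frac1N\sum_{i=1}^N\widehat\psi'(\widehat S_i),\qquad
\widehat\I_*=\I(\widehat\beta)+N\widehat\J\,\Omega(\widehat\beta),\qquad
\widetilde\beta=\widehat\beta+\widehat\I_*^{-1}\sum_{i=1}^N\widehat\psi(\widehat S_i)\,\nabla S_i(\widehat\beta).
\]

\begin{theorem}\label{eff}
Assume (A1)--(A3), and let $G$ be fixed or range over a tight family. Then
\[
\I_*^{1/2}(\widetilde\beta-\beta)\dto\mathcal N(0,I_3),
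\]
and $\I_*^{-1/2}\,\widehat\I_*\,\I_*^{-1/2}\to I_3$ in probability.
\end{theorem}

For the lower bound, let $\mathcal U_R$ be the set of pairs $(\beta',G')$ with $G'\ll G$ and
\[
|\I_*^{1/2}(\beta'-\beta)|\le R,\qquad |dG'/dG-1|\le R/\sqrt N .
\]
A loss $w\ge0$ on $\R^3$ is \emph{bowl-shaped} if its sublevel sets are convex and symmetric.

\begin{theorem}\label{lam}
Fix $\beta$ and $G$ and assume (A1)--(A3). Suppose that the support of $G$ has an accumulation point, as it does when $G$ has a density. Let $w$ be bounded, continuous and bowl-shaped, and let $\xi\sim\mathcal N(0,I_3)$. Then every sequence of estimators $\check\beta$ satisfies
\[
\lim_{R\to\infty}\ \liminf\ \sup_{(\beta',G')\in\mathcal U_R}\E_{\beta',G'}\,w\big(\I_*^{1/2}(\check\beta-\beta')\big)\ \ge\ \E\,w(\xi).
\]
For $\check\beta=\widetilde\beta$ the supremum converges to $\E\,w(\xi)$ for every $R$.
\end{theorem}

By Proposition \ref{gain}, $\widehat\beta$ is itself efficient when $\lambda/N\to\infty$. This is the case if $T\to\infty$ or $N$ is bounded. For fixed $(n,h)$, the matrices $\I/N$ and $\I_*/N$ are constant and different, so $\widetilde\beta$ strictly improves on $\widehat\beta$.

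\subsection{Estimation of the random effects and their distribution function}

Theorem \ref{reml} also frees the plug-in step of \cite{CFS} from sequential limits. Let $\widehat\sigma^2$ be the last entry of $\widehat\beta$. Let $\widehat\phi_i=Y^i_T/T+\widehat\sigma^2/2$, and let $\widehat F$ be the empirical distribution function of the $\widehat\phi_i$. Put $\tau_0^2=\sigma^2/T+\gamma^2T^{2H-2}$.

\begin{coro}\label{cdf}
Fix $\beta$ and $F$, assume (A1) and (A2), and let $N\to\infty$. Then $(\widehat\phi_i-\phi_i)/\tau_0\dto\mathcal N(0,1)$. If $F$ is of class $C^2$ near $x$ and $\sqrt N\tau_0^2\to b_0<\infty$, then
\[
\sqrt N\big(\widehat F(x)-F(x)\big)\dto\mathcal N\big(\tfrac12b_0F''(x),\,F(x)(1-F(x))\big).
\]
\end{coro}

The bias is the usual one for noisy draws \cite{JW}. For $H>\frac12$ it disappears when $NT^{4H-4}\to0$.

\section{Conclusion}\label{s4}

Within the designs (A2), the three global parameters either cannot be estimated consistently or can be estimated efficiently, and condition \eqref{cond} decides which. The contrasts suffice when a single path carries unbounded information. In short panels the estimated drifts contain further information, even though their law is unknown. We have not treated shrinking horizons, Hurst indices that approach $\frac12$, or the finite-sample accuracy of the normal approximation.

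\section{Proofs of main results}\label{s5}

Assumptions (A1) and (A2) hold throughout. Since $K$ is an arbitrary compact set, every bound below also holds on a fixed compact neighborhood $K'\subset\mathcal B$ of $K$.

\subsection{Auxiliary results}

Restricting the integrals in \eqref{Q} to $[0,1]$, and evaluating $Q_H$ at $(0,1,0)$, we get
\begin{equation}\label{lamb}
cNT\le\lambda\le a_H .
\end{equation}
In particular $\lambda\ge cN$. We shall also use $e_x(s)\le(1+2|s-s'|)\,e_x(s')$.

\begin{lem}\label{mom}
Let $\alpha=\alpha(H)$ and $\kappa=\min\{L,1/|\alpha|\}\ge1$. Let $s_*=L$ if $\alpha>0$, and $s_*=0$ otherwise. Then $a_H\asymp NT\kappa e^{\alpha s_*}$ and, for $k=2,4$,
\[
\int e_x^k\,d\mu_H\asymp\int_{|s-s_*|\le\kappa}e_x^k\,d\mu_H\asymp a_H\big(|x_2-2x_1s_*|+\kappa|x_1|\big)^k .
\]
In particular $\int e_x^4\,d\mu_H\le CQ_H(x)^2/\lambda$.
\end{lem}

\begin{proof}
Substitute $|s-s_*|=\kappa t$. We have $|\alpha|\kappa\le1$, and either $|\alpha|\kappa=1$ or $t\le1$ on the whole range. Hence $e^{\alpha s}\le e^{\alpha s_*}e^{1-t}$. Also $e_x(s)\le(1+2t)(|x_2-2x_1s_*|+\kappa|x_1|)$. This gives the upper bounds. For $t\le1$ we have $e^{\alpha s}\ge e^{\alpha s_*-1}$, and all norms on affine functions of $t\in[0,1]$ are equivalent. This gives the lower bounds. The last claim follows from \eqref{lamb}.
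\end{proof}

Let $A$ be a symmetric form and $\Sigma$ a positive definite form on a finite-dimensional space $W$. We write $\|A\|_{\Sigma,W}$ for the Hilbert--Schmidt norm of the matrix of $A$ in a $\Sigma$-orthonormal basis. Thus
\begin{equation}\label{IHS}
x^\top\I x=\tfrac N2\|\partial_x\Sigma_\beta\|^2_{\Sigma_\beta,V_n}.
\end{equation}
This norm and the corresponding operator norm have three properties.
\begin{itemize}
\item[(N1)] They do not increase when $W$ is replaced by a subspace.
\item[(N2)] If $-B\le A\le B$, the norm of $A$ is at most that of $B$.
\item[(N3)] If $\Sigma\ge c\Sigma'$, the norm relative to $\Sigma$ is at most $1/c$ times the norm relative to $\Sigma'$.
\end{itemize}
For (N2), note that $|A_{kk}|\le B_{kk}$ in an eigenbasis of $A$. For (N3), conjugate by $\Sigma'^{1/2}\Sigma^{-1/2}$. We abbreviate $\|A\|_\beta=\|A\|_{\Sigma_\beta,E_n}$, and write $\|A\|_{\beta,\op}$ for the operator norm.

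Let $J\ge3$ satisfy $2^{J-1}\le n<2^J$, and put $\ell_j=2^jh$. For $1\le j\le J$, let $\mathcal W_j$ be spanned by the Haar functions with supports $[k\ell_j,(k+1)\ell_j)\subset[0,\ell_J)$. We add the indicator of $[0,\ell_J)$ to $\mathcal W_J$. Then $E_n\subset E_{2^J}=\bigoplus_j\mathcal W_j$, the sum is orthogonal in $L^2$, and $\dim\mathcal W_j\asymp T/\ell_j$. Write $f=\sum_jf_j$ accordingly. The next lemma is a form of the classical Haar characterization of Sobolev spaces of order in $(-\frac12,\frac12)$.

\begin{lem}\label{haar}
Let $0<q<1$ and $m_q(t)=|t|^q+|t|^{-q}$. Suppose that a function $\s$ and numbers $\s_j$ satisfy $|\s(\omega)|\le\s_j\,m_q(\ell_j\omega)$ for all $\omega\ne0$ and all $j$. Then, for $f\in E_{2^J}$,
\begin{equation}\label{bessel}
\int|\widehat f|^2|\s|\le C_q\sum_j\s_j\|f_j\|_2^2 .
\end{equation}
Moreover, $\Sigma_\beta(f,f)\asymp\sum_j(1+\ell_j^p)\|f_j\|_2^2$.
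\end{lem}

\begin{proof}
We first show that $\int|\widehat f_j(\omega)|^2m_r(\ell_j\omega)\,d\omega\le C_r\|f_j\|_2^2$ for $0<r<1$. By scaling, let $\ell_j=1$. A combination $f_j$ of translates of the Haar function $\mathfrak h$ has Fourier transform $P\widehat{\mathfrak h}$, where $P$ is $2\pi$-periodic and $\int_0^{2\pi}|P|^2=2\pi\|f_j\|_2^2$. Since $|\widehat{\mathfrak h}(\omega)|\le C\min\{|\omega|,1/|\omega|\}$, the periodization of $|\widehat{\mathfrak h}|^2m_r$ is bounded, and the claim follows. The one added indicator satisfies the same bound, because its transform is $O(\min\{1,1/|\omega|\})$.

Let $\eta=(1-q)/2$, so that $|t|^{\pm\eta}m_q(t)\le2m_{q+\eta}(t)$. For $j\le k$,
\begin{align*}
\int|\widehat f_j\widehat f_k\s|
&\le\Big(\int|\widehat f_j|^2|\s||\omega|^{-\eta}\Big)^{1/2}\Big(\int|\widehat f_k|^2|\s||\omega|^{\eta}\Big)^{1/2}\\
&\le C_q2^{-\eta(k-j)/2}\sqrt{\s_j\s_k}\,\|f_j\|_2\|f_k\|_2 .
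\end{align*}
Summing over $j$ and $k$ gives \eqref{bessel}.

From now on fix $q\in(\max_K|p|,1)$. The upper bound on $\Sigma_\beta$ follows from \eqref{bessel}. For the lower bound let $v=\sum_j\ell_j^pf_j$ and $B=\sum_j\ell_j^p\|f_j\|_2^2=\int fv$. By Parseval's identity, the Cauchy--Schwarz inequality and \eqref{bessel},
\[
B^2\le C\int|\widehat f|^2|\omega|^{-p}\int|\widehat v|^2|\omega|^{p}\le CB\int|\widehat f|^2|\omega|^{-p}.\qedhere
\]
\end{proof}

\begin{lem}\label{up}
For $\beta\in K$ and $x\in\R^3$,
\[
N\|\partial_x\Sigma_\beta\|_\beta^2\le CQ_H(x),\qquad
\|\partial_x\Sigma_\beta\|^2_{\beta,\op}+\|\partial_x^2\Sigma_\beta\|_\beta\le\frac{CQ_H(x)}{\sqrt{N\lambda}} .
\]
\end{lem}

\begin{proof}
Let $A$ be the form \eqref{spec} with $\s_\beta$ replaced by a real even function $\s$ as in Lemma \ref{haar}. That lemma and (N1)--(N3) give
\begin{equation}\label{gen}
\|A\|_\beta^2\le C\sum_j\frac T{\ell_j}\Big(\frac{\s_j}{1+\ell_j^p}\Big)^2,\qquad
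\|A\|_{\beta,\op}\le C\max_j\frac{\s_j}{1+\ell_j^p}.
\end{equation}
Put $s_j=-\log\ell_j$. For every $j$,
\[
\partial_x\log(\gamma^2c_H|\omega|^{-p})=(x_2-2x_1s_j)+x_1\big(\partial_H\log c_H-2\log|\ell_j\omega|\big),
\]
and the second logarithmic derivative is $x_1^2\,\partial_H^2\log c_H$. Since $|t|^{-p}(1+|\log|t||)^2\le Cm_q(t)$, we may take
\[
\s_j=C\big(|x_3|+\ell_j^pe_x(s_j)\big)\ \text{ for }\partial_x\s_\beta,\qquad
\s_j=C\ell_j^pe_x(s_j)^2\ \text{ for }\partial_x^2\s_\beta .
\]
Let $\nu_j=\ell_j^p/(1+\ell_j^p)$. On any range $\ell_j\le C$ we have
\begin{equation}\label{weights}
\ell_j^{-1}\nu_j^2\asymp e^{\alpha(H)s_j},\qquad \ell_j^{-1}(1-\nu_j)^2\asymp e^{\alpha(1-H)s_j}.
\end{equation}
The $s_j$ with $\ell_j\le1$ lie in $[0,L]$ and are spaced by $\log2$. For $\ell_j>1$ we have $e_x(s_j)\le(1+2\log\ell_j)e_x(0)$, and $\sum_{\ell_j>1}\ell_j^{-1}(1+\log\ell_j)^4\le C$. Hence, for $k=2,4$,
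\[
NT\sum_j\ell_j^{-1}\nu_j^2e_x(s_j)^k\le C\int e_x^k\,d\mu_H,\qquad NT\sum_j\ell_j^{-1}(1-\nu_j)^2\le Ca_{1-H}.
\]
With \eqref{gen} and Lemma \ref{mom}, this proves the two Hilbert--Schmidt bounds. Since $\ell_j\le2T$ and $\nu_j\le1$, the case $k=4$ also gives $N\max_j(\nu_je_x(s_j))^4\le CQ_H(x)^2/\lambda$. Finally $x_3^2\le Q_H(x)/\lambda\le CQ_H(x)/\sqrt{N\lambda}$. These two bounds control the operator norm.
\end{proof}

For $\beta,\beta'\in K$ put
\[
D=D(\beta,\beta')=N\|\Sigma_{\beta'}-\Sigma_\beta\|^2_{\Sigma_\beta+\Sigma_{\beta'},V_n},\qquad \uH=\min\{H,H'\}.
\]

\begin{lem}\label{low}
With $x=\beta'-\beta$, we have $D\ge c\big(\int\min\{1,e_x^2\}\,d\mu_\uH+a_{1-\uH}\,x_3^2\big)$.
\end{lem}

\begin{proof}
Let $A=\Sigma_{\beta'}-\Sigma_\beta$. Take a dyadic interval of length $\ell_j$ in $[0,\ell_{J-1})$, where $2\le j\le J-1$, and let $l=\ell_j/4$. The matrix of $A$ on the $L^2$-normalized indicators of the four quarters of this interval is a Toeplitz matrix $(r_{|a-b|})$. A fixed invertible linear map sends $(r_0,\dots,r_3)$ to
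\[
y_k:=\frac1k\sum_{a,b\le k}r_{|a-b|}=x_3+\gamma'^2(kl)^{p'}-\gamma^2(kl)^p,\qquad k=1,\dots,4 .
\]
The combinations of the four indicators with zero integral are spanned by three Haar functions. Let $\mathsf M_j$ be the $3\times3$ matrix of $A$ on these functions, normalized in $L^2$. It is a fixed linear function of $r$. Testing on differences of two indicators shows that $\mathsf M_j=0$ exactly when $r$ is constant, that is, when $y$ is proportional to $(1,2,3,4)$. Hence $\|\mathsf M_j\|$ is comparable to the distance from $y$ to that line.

Now write
\[
y_k=x_3+(\gamma'^2l^{p'}-\gamma^2l^p)\,k^p+2x_1\gamma'^2l^{p'}\,\frac{k^{p'}-k^p}{p'-p},
\]
where the fraction means $k^p\log k$ if $p'=p$. Since $p,p'\notin\{0,1\}$, Theorem \ref{cheb} shows that $1$, $k$, $k^p$ and this fraction are linearly independent on $\{1,2,3,4\}$. By compactness they are uniformly so. Thus $\|\mathsf M_j\|$ dominates each of the three coefficients, up to a constant. The same holds with $\beta$ and $\beta'$ exchanged. Using $|e^a-e^b|\ge c(e^a+e^b)\min\{1,|a-b|\}$, we get
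\[
\|\mathsf M_j\|\ge c\big(|x_3|+(\ell_j^p+\ell_j^{p'})\min\{1,e_x(s_j)\}\big).
\]

The Haar functions supported in $[0,\ell_{J-1})$ belong to $V_n$. By (N1), (N3) and Lemma \ref{haar}, we may restrict $A$ to their span and replace $\Sigma_\beta+\Sigma_{\beta'}$ by the diagonal form with entries $1+\ell_j^p+\ell_j^{p'}$. There are at least $T/(2\ell_j)$ blocks $\mathsf M_j$, and each matrix entry lies in at most two blocks. Therefore
\[
D\ge cN\sum_{j=2}^{J-1}\frac T{\ell_j}\,
\frac{x_3^2+(\ell_j^p+\ell_j^{p'})^2\min\{1,e_x(s_j)^2\}}{(1+\ell_j^p+\ell_j^{p'})^2}.
\]
By (A2), each point of $[0,L]$ is within a bounded distance of some $s_j$ with $2\le j\le J-1$. For such $j$ we have $\ell_j\le C$, so $\ell_j^p+\ell_j^{p'}\asymp\ell_j^{\min\{p,p'\}}$. The lemma follows from \eqref{weights} applied with $\uH$.
\end{proof}

The information can change by powers of $h$ across $K$. The next lemma shows that this change is at most polynomial in $D$. It is what allows us to treat the global maximizer.

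\begin{lem}\label{comp}
Let $\beta,\beta'\in K$ and $x=\beta'-\beta$.
\begin{itemize}
\item[(a)] $Q_H(x)\le C(1+D)^9$ and $Q_{H'}\le C(1+D)^9Q_H$.
\item[(b)] There is $c>0$ such that $Q_H(x)\le c\lambda^{1/3}$ implies $Q_{H'}\asymp Q_H$.
\end{itemize}
\end{lem}

\begin{proof}
Let $L_0=L$ if $\alpha(H)\ge0$, and $L_0=\min\{L,1/|\alpha(H)|\}$ otherwise. The measure $\mu_\uH$ dominates both $\mu_H$ and $\mu_{H'}$. On $[0,L_0]$ the density of $\mu_H$ is at least $NT/e\ge c$.

\emph{Case 1: $|x_1|L_0\le1/8$.} The function $\alpha$ is $4$-Lipschitz. If $L_0=L$, it follows that $\mu_{H'}\asymp\mu_H$ and $\mu_{1-H'}\asymp\mu_{1-H}$. If $L_0<L$, then $\alpha(H)=-1/L_0$ and $\alpha(H')\in[-3/(2L_0),-1/(2L_0)]$. So $H,H'>\frac34$ and $a_{1-H}=a_{1-H'}$, and Lemma \ref{mom} applies to both indices with $s_*=0$ and $\kappa\asymp L_0$. In both situations
\[
Q_{H'}\asymp Q_H,\qquad a_{1-\uH}\asymp a_{1-H},\qquad \int e_x^2\,d\mu_H\asymp\int_0^{L_0}e_x^2\,d\mu_H .
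\]
Since $e_x\le C$ on $[0,L_0]$, Lemma \ref{low} gives $Q_H(x)\le CD$.

\emph{Case 2: $|x_1|L_0>1/8$.} The set where $|x_2-2x_1s|<1/16$ has length less than $L_0/2$. So Lemma \ref{low} gives $D\ge cL_0$. It also gives $D\ge ca_\uH x_1^2\ge ca_\uH/L_0^2$. Hence $a_\uH\le CD^3$.

For any real $\alpha$, integrating over a simplex shows that $\int_0^L\frac{s^2}2e^{\alpha s}ds\le(\int_0^Le^{\alpha s}ds)^3$. Since $a_\uH\ge cNT$ and $NT\ge c$, it follows that
\[
\int e_y^2\,d\mu_\uH\le Ca_\uH^3|y|^2\le CD^9|y|^2\qquad(y\in\R^3).
\]
This bounds the integral terms of $Q_H(y)$ and $Q_{H'}(y)$. If $\uH>\frac12$, then $a_{1-H}=a_{1-H'}=a_{1-\uH}$, and $a_{1-H}x_3^2\le CD$ by Lemma \ref{low}. If $\uH<\frac12$, then $\alpha(\uH)=1$, so $a_{1-H}$ and $a_{1-H'}$ are at most $a_\uH\le CD^3$. Since $|x|\le C$ and $|y|^2\le CQ_H(y)$, (a) follows.

For (b), we have $Q_H(x)\ge c\int_0^{L_0}(x_2-2x_1s)^2ds\ge cx_1^2L_0^3$ and $Q_H(x)\ge\lambda x_1^2$. Hence $x_1^2L_0^2\le CQ_H(x)\lambda^{-1/3}$, and Case 1 applies.
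\end{proof}

\subsection{Proof of Proposition \ref{info}}

The upper bound follows from \eqref{IHS}, (N1) and Lemma \ref{up}. For the lower bound, apply Lemma \ref{low} with $\beta'=\beta+tx$, divide by $t^2$ and let $t\to0$. The left side tends to $x^\top\I x/2$ and the right side to $cQ_H(x)$. By Lemma \ref{mom}, the diagonal entries of $\I^{-1}$ are then of orders
\[
\frac1{a_H\kappa^2},\qquad\frac{1+s_*^2/\kappa^2}{a_H},\qquad\frac1{a_{1-H}} .
\]
Since $e^L\asymp1/h$, this gives the table. Finally $1/\lambda\asymp\tr\I^{-1}$, so $\lambda$ has the order of the smallest entry in each row. As $NT$ and $1/h$ are bounded below, \eqref{cond} follows. \qed

\subsection{Proof of Theorem \ref{reml}}

Put $\beta_u=\beta+\I^{-1/2}u$ and $\widehat u=\I^{1/2}(\widehat\beta-\beta)$. Let $\Lambda(u)=\exp\{\mathcal L(\beta_u)-\mathcal L(\beta)\}$ and $\Xi=\Lambda^{1/8}$.

\paragraph{Tail bound.}
Let $\beta_u\in K'$ and $D=D(\beta,\beta_u)$. Let $t_k$ be the eigenvalues of $\Sigma_{\beta_u}-\Sigma_\beta$ relative to $\Sigma_{\beta_u}+\Sigma_\beta$ on $V_n$. The Hellinger affinity of the two Gaussian laws is
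\[
\E\Lambda(u)^{1/2}=\prod_k(1-t_k^2)^{N/4}\le e^{-D/4}.
\]
H\"older's inequality and a change of measure give
\[
\E|\nabla\Xi(u)|^4\le\E\big[\Lambda^{1/2}|\nabla_u\mathcal L(\beta_u)|^4\big]
\le\big(\E\Lambda^{1/2}\big)^{1/2}\big(\E_{\beta_u}|\nabla_u\mathcal L(\beta_u)|^{16}\big)^{1/4}.
\]
Under $\beta_u$ the score is a centered quadratic polynomial in Gaussian variables. By Theorem \ref{hyper}, the last factor is at most $C(\tr\I^{-1}\I(\beta_u))^2$. Proposition \ref{info} and Lemma \ref{comp}(a) bound this by $C(1+D)^{18}$, and they also give $|u|^2\le C(1+D)^9$. Hence
\begin{equation}\label{sob}
\E\big[\Xi(u)^4+|\nabla\Xi(u)|^4\big]\le C(1+D)^{18}e^{-D/8}\le C\exp(-c|u|^{2/9}).
\end{equation}
Cover $\{u:\beta_u\in K\}$ by the cubes of a grid that meet it. Since $\I\ge cI_3$, a fixed small side length ensures that $\beta_u\in K'$ on all these cubes. Apply Theorem \ref{morrey} on each cube and sum. As $\Xi(\widehat u)\ge\Xi(0)=1$,
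\[
\PP(|\widehat u|\ge r)\le\E\sup_{|u|\ge r,\ \beta_u\in K}\Xi(u)^4\le C\exp(-cr^{2/9}).
\]

\paragraph{Asymptotic normality.}
Assume (A3) and put $\varepsilon=(N\lambda)^{-1/4}$. Then
\begin{equation}\label{eps}
\varepsilon\to0,\qquad N\varepsilon^2=\sqrt{N/\lambda}\le C,\qquad \sqrt N\varepsilon^2=\lambda^{-1/2},\qquad N\varepsilon^3\le C\lambda^{-1/2}.
\end{equation}
Fix $R$; constants may now depend on it. Dots denote derivatives in $u$. Eventually, for all $|u|\le R$, we have $\beta_u\in K$ and Lemma \ref{comp}(b) applies to $\beta'=\beta_u$. Lemma \ref{up} at $\beta_u$ then gives
\begin{equation}\label{loc}
\|\dot\Sigma\|_{\beta_u}\le CN^{-1/2},\qquad\|\dot\Sigma\|_{\beta_u,\op}\le C\varepsilon,\qquad\|\ddot\Sigma\|_{\beta_u}\le C\varepsilon^2,
\end{equation}
with mixed derivatives obtained by polarization. Integrating $|\frac d{dt}\log\Sigma_{\beta_{tu}}(f,f)|\le C\varepsilon$ shows that $e^{-C\varepsilon}\Sigma_\beta\le\Sigma_{\beta_u}\le e^{C\varepsilon}\Sigma_\beta$. With \eqref{IHS}, \eqref{loc} and (N3), this yields
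\begin{equation}\label{cont}
\sup_{|u|\le R}\big\|\I^{-1/2}\I(\beta_u)\I^{-1/2}-I_3\big\|\to0 .
\end{equation}

Fix $u$. Let $d_k$ be the eigenvalues of $\Sigma_{\beta_u}-\Sigma_\beta$ relative to $\Sigma_\beta$ on $V_n$, each repeated $N$ times. Then $\sum d_k^2=O(1)$ and $\max|d_k|=O(\varepsilon)$. For suitable independent standard normal variables $\xi_k$,
\[
\log\Lambda(u)=\frac12\sum_k\Big[\frac{d_k\xi_k^2}{1+d_k}-\log(1+d_k)\Big]
=\frac12\sum_kd_k(\xi_k^2-1)-\frac14\sum_kd_k^2+o_\PP(1).
\]
Replacing $\Sigma_{\beta_u}-\Sigma_\beta$ by its linear Taylor term changes both sums by $O_\PP(\sqrt N\varepsilon^2)$. With $U=\I^{-1/2}\nabla\mathcal L(\beta)$ we obtain
\begin{equation}\label{lan}
\log\Lambda(u)=u^\top U-\tfrac12|u|^2+o_\PP(1),\qquad U\dto\mathcal N(0,I_3).
\end{equation}
The limit of $U$ follows from Lyapunov's theorem and the Cram\'er--Wold device. Indeed, $u^\top U$ has variance $|u|^2$ and is a combination of independent centered $\chi^2_1$ variables with coefficients $O(\varepsilon)$.

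By \eqref{sob} and Theorem \ref{morrey}, $\Xi$ is stochastically equicontinuous on balls. Hence $\Xi(u)-\exp\{(u^\top U-|u|^2/2)/8\}\to0$ in probability, uniformly on balls. Both $\widehat u$ and $U$ are tight, and $\Xi(\widehat u)\ge\Xi(U)$ with probability tending to one. Therefore
\begin{equation}\label{lin}
\widehat u=U+o_\PP(1).
\end{equation}
Moments converge by (i), and the claim on $\I(\widehat\beta)$ follows from \eqref{cont}.

\paragraph{Necessity.}
If $\lambda\not\to\infty$, then by \eqref{cond} and Lemma \ref{mom} one of $a_H$ and $a_{1-H}$ is bounded along a subsequence. Accordingly let $x=(0,1,0)^\top$ or $x=(0,0,1)^\top$, so that $Q_H(x)$ is bounded. The index $H$ is constant on the line $\beta+tx$. By Lemma \ref{up}, the Fisher information for $t$ is bounded for small $|t|$, even if the $\theta_i$ are observed as well. So along the subsequence the laws of the data under $\beta$ and $\beta+tx$ are at total variation distance $O(|t|)$. For a small fixed $t\neq0$ this is at most $\frac12$, and no estimator is consistent at both points. \qed

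\subsection{Proof of Proposition \ref{gain}}

The minimizing property of $\kk=\kk_\beta$ means that $\Sigma_\beta(\kk,v)=0$ for all $v\in V_n$. Thus $S_i=\theta_i+\tau\xi_i$, where $\xi_i$ is standard normal and independent of $\theta_i$, and \emph{$S_i$ is independent of all contrasts}. Comparison with the constant function $1/T$, and the Cauchy--Schwarz inequality, give
\begin{equation}\label{tau}
\sigma^2/T\le\tau^2\le\tau_0^2\le C .
\end{equation}
Since $\psi(S_1)=-\tau^{-1}\E[\xi_1\mid S_1]$, we have
\begin{equation}\label{psi}
\E\psi(S_1)=0,\qquad 0<\J\le\tau^{-2},\qquad\E\psi(S_1)^4\le3\tau^{-4}.
\end{equation}
The derivatives of $\kk$ belong to $V_n$. Differentiating $\Sigma(\kk,v)=0$ gives, for $v\in V_n$,
\[
\Sigma(\partial_x\kk,v)=-(\partial_x\Sigma)(\kk,v),\qquad
\Sigma(\partial_x^2\kk,v)=-2(\partial_x\Sigma)(\partial_x\kk,v)-(\partial_x^2\Sigma)(\kk,v).
\]
Writing $|f|_\beta^2=\Sigma_\beta(f,f)$, we deduce
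\begin{equation}\label{dk}
|\partial_x\kk|_\beta\le\tau\|\partial_x\Sigma\|_{\beta,\op},\qquad
|\partial_x^2\kk|_\beta\le\tau\big(2\|\partial_x\Sigma\|^2_{\beta,\op}+\|\partial_x^2\Sigma\|_\beta\big).
\end{equation}
So $x^\top(\I_*-\I)x=N\J|\partial_x\kk|_\beta^2\le N\|\partial_x\Sigma\|^2_{\beta,\op}$. Lemma \ref{up} and Proposition \ref{info} give the stated inequality.

If $\I_*=\I$, then $\partial_{\sigma^2}\kk=0$. This means $\int\kk v=0$ for all $v\in V_n$, so $\kk$ is constant on $[0,T)$. Then the covariance matrix of the $n$ increments of $M^1$ has equal row sums. But its first two row sums differ by $\gamma^2h^{2H}(\rho(n-1)-\rho(1))$, where
\[
\rho(k)=H(2H-1)\int_0^1\!\!\int_0^1(k+s-t)^{2H-2}\,ds\,dt,\qquad k\ge1 .
\]
As $|\rho|$ is strictly decreasing, this is a contradiction. \qed

\subsection{Proof of Theorem \ref{eff}}

By passing to subsequences, it suffices to treat two regimes.
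\begin{itemize}
\item[(I)] $\lambda/N\to\infty$.
\item[(II)] $\lambda/N$ is bounded, $\tau\to\tau_\infty\in(0,\infty)$, and $G\to G_\infty$ weakly.
\end{itemize}
Indeed, if $\lambda/N$ is bounded, then $N\to\infty$ and $T$ is bounded by \eqref{lamb}, so \eqref{tau} keeps $\tau$ away from $0$ and $\infty$.

In regime (II), $g$ and its derivatives converge pointwise to those of $g_\infty=G_\infty*\varphi_{\tau_\infty}$. By Scheff\'e's lemma, $g\to g_\infty$ in $L^1$. The fourth moment bound in \eqref{psi} gives uniform integrability, so
\begin{equation}\label{Jc}
\J\to\J_\infty:=\int (g_\infty')^2/g_\infty .
\end{equation}

Put $S_i(u)=S_i(\beta_u)$ and $\dot S_i=\dot S_i(0)$. Put $\bar\Omega(u)=N\I^{-1/2}\Omega(\beta_u)\I^{-1/2}$ and $\bar\Omega=\bar\Omega(0)=N\E\dot S_1\dot S_1^\top$. By \eqref{loc} and \eqref{dk}, for $|u|\le R$ the entries of $\dot S_i(u)$ and $\ddot S_i(u)$ are contrasts with standard deviations $O(\tau\varepsilon)$ and $O(\tau\varepsilon^2)$. Differentiating $\bar\Omega(u)=N\Sigma_{\beta_u}(\dot\kk,\dot\kk)$, we obtain
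\begin{equation}\label{Om}
\|\bar\Omega\|\le C\tau^2\sqrt{N/\lambda},\qquad\sup_{|u|\le R}\|\bar\Omega(u)-\bar\Omega\|\le CN\varepsilon^3\le C\lambda^{-1/2}.
\end{equation}
By Theorem \ref{morrey}, the variables $\zeta_i=\sup_{|u|\le R}|\dot S_i(u)|$ and $\zeta_i'=\sup_{|u|\le R}|\dot S_i(u)-\dot S_i|$ have $L^4$ norms $O(\varepsilon)$ and $O(\varepsilon^2)$.

\paragraph{Step 1: the estimated score.}
Let $\Phi(s)=\varphi(s-\cdot)\in L^2(\R)$, so that $(z*\varphi)(s)=\langle z,\Phi(s)\rangle$. The norms of $\Phi$, $\Phi'$ and $\Phi''$ are constant. Define
\[
\mathsf A=\E\,\Phi(S_1)\otimes\Phi(S_1),\qquad b=\E\,\Phi'(S_1),\qquad\delta=N^{-1/8},
\]
and let $\widehat{\mathsf A}$ and $\widehat b$ be the corresponding averages over the $\widehat S_i$. By \eqref{sm},
\[
\widehat z=-(\widehat{\mathsf A}+\delta)^{-1}\widehat b,\qquad\|\widehat z\|_2\le C/\delta,\qquad 0\le\widehat\J=-\langle\widehat z,\widehat b\rangle\le C/\delta .
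\]
Let $z_\delta=-(\mathsf A+\delta)^{-1}b$, $\psi_\delta=z_\delta*\varphi$ and $\J_\delta=-\langle z_\delta,b\rangle$. Integration by parts gives $\J_\delta=\E\psi_\delta(S_1)\psi(S_1)$.

On $\{|\widehat u|\le R\}$ we have $|\widehat S_i-S_i|\le R\zeta_i$, and $\varepsilon\le CN^{-1/2}$. Together with Chebyshev's inequality for averages in a Hilbert space, this gives $\|\widehat{\mathsf A}-\mathsf A\|+\|\widehat b-b\|_2=O_\PP(N^{-1/2})$. By the resolvent identity,
\begin{equation}\label{zz}
\|\widehat z-z_\delta\|_2+|\widehat\J-\J_\delta|=O_\PP(\delta^{-2}N^{-1/2})=O_\PP(N^{-1/4}).
\end{equation}
We claim that
\begin{equation}\label{approx}
\|\psi_\delta-\psi\|^2_{L^2(g)}\,\|\bar\Omega\|\to0,\qquad|\J_\delta-\J|\,\|\bar\Omega\|\to0 .
\end{equation}
Integration by parts shows that
\[
\|z*\varphi-\psi\|^2_{L^2(g)}=\E\big[(z*\varphi)(S_1)^2+2(z*\varphi)'(S_1)\big]+\J ,
\]
and $z_\delta$ minimizes this quantity plus $\delta\|z\|_2^2$. In regime (I), comparison with $z=0$ gives $\|\psi_\delta-\psi\|^2_{L^2(g)}\le\tau^{-2}$, and \eqref{Om} applies. In regime (II), $\delta\to0$, and comparison with any fixed $z$ gives, by \eqref{Jc},
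\[
\limsup\|\psi_\delta-\psi\|^2_{L^2(g)}\le\|z*\varphi-g_\infty'/g_\infty\|^2_{L^2(g_\infty)} .
\]
The functions $z*\varphi$ are dense in $L^2(g_\infty)$. Indeed, a function $f$ orthogonal to all of them has $(fg_\infty)*\varphi=0$, hence $f=0$. This proves the first limit in \eqref{approx}. The second follows by the Cauchy--Schwarz inequality, since $\J\|\bar\Omega\|\le C$.

\paragraph{Step 2: expansion of the correction.}
Let $\mathcal R(u)=\sum_i\Phi(S_i(u))\otimes\dot S_i(u)\in L^2(\R)^3$. By Taylor's formula, uniformly in $|u|\le R$,
\[
\mathcal R(u)-\mathcal R(0)=\sum_i\Phi(S_i)\otimes(\dot S_i(u)-\dot S_i)+\sum_i\Phi'(S_i)\otimes\dot S_i\dot S_i^\top u
+O\Big(\sum_i(\zeta_i^3+\zeta_i\zeta_i')\Big).
\]
Given $(S_i)_i$, the gradient in $u$ of the first sum is a centered Gaussian element with second moment $O(N\varepsilon^4)$. By Theorem \ref{morrey}, this sum is uniformly $O_\PP(\sqrt N\varepsilon^2)$. The second sum has independent terms and mean $b\otimes\bar\Omega u$, and its fluctuation is $O_\PP(\sqrt N\varepsilon^2)$. The remainder is $O_\PP(N\varepsilon^3)$. By \eqref{eps} and the tightness of $\widehat u$,
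\[
\mathcal R(\widehat u)=\mathcal R(0)+b\otimes\bar\Omega\widehat u+O_\PP(\lambda^{-1/2}).
\]
The first two terms on the right are $O_\PP((N/\lambda)^{1/4})$, since $\mathcal R(0)$ is a sum of independent centered terms.

Now take the inner product with $\widehat z$. The remainder contributes $O_\PP(N^{1/8}\lambda^{-1/2})=o_\PP(1)$. By \eqref{zz}, replacing $\widehat z$ by $z_\delta$ in the other two terms costs $O_\PP(\lambda^{-1/4})$. Let $U'=\sum_i\psi(S_i)\dot S_i$. By independence,
\[
\E|\langle z_\delta,\mathcal R(0)\rangle-U'|^2=\|\psi_\delta-\psi\|^2_{L^2(g)}\tr\bar\Omega .
\]
Using \eqref{approx}, we arrive at
\[
\I^{-1/2}\sum_i\widehat\psi(\widehat S_i)\nabla S_i(\widehat\beta)=\langle\widehat z,\mathcal R(\widehat u)\rangle=U'-\J\bar\Omega\widehat u+o_\PP(1).
\]
Let $\bar\I=I_3+\J\bar\Omega=\I^{-1/2}\I_*\I^{-1/2}$, so that $I_3\le\bar\I\le CI_3$. By \eqref{cont}, \eqref{Om}, \eqref{zz}, \eqref{approx} and the bound $\widehat\J\le C/\delta$, we have $\I^{-1/2}\widehat\I_*\I^{-1/2}=\bar\I+o_\PP(1)$. This is the second assertion of the theorem. With \eqref{lin},
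\[
\I^{1/2}(\widetilde\beta-\beta)=\widehat u+\bar\I^{-1}(U'-\J\bar\Omega\widehat u)+o_\PP(1)=\bar\I^{-1}(U+U')+o_\PP(1).
\]

\paragraph{Step 3: the limit law.}
The $\psi(S_i)$ are centered and independent of the contrasts. So $U$ and $U'$ are uncorrelated, and $U+U'$ has covariance $\bar\I$. In regime (I), $\bar\I\to I_3$ and $U'\to0$ in $L^2$, and \eqref{lan} applies. In regime (II), $U+U'$ is a sum of $N\to\infty$ independent centered vectors. Their fourth moments are $O(N^{-2})$ by Theorem \ref{hyper} and \eqref{psi}, so Lyapunov's theorem applies. In both regimes $\bar\I^{-1/2}(U+U')\dto\mathcal N(0,I_3)$. The deterministic matrix $\I_*^{1/2}\I^{-1/2}\bar\I^{-1/2}$ is orthogonal, and the theorem follows. \qed

\subsection{Proof of Theorem \ref{lam}}

Suppose the lower bound fails. A diagonal argument then gives a subsequence and radii $R\to\infty$ along which the supremum stays below a constant smaller than $\E w(\xi)$. This persists along further subsequences. So it suffices to prove the bound in regimes (I) and (II), and we may assume that bounded vectors converge. Put $\beta_u^*=\beta+\I_*^{-1/2}u$. Since $\I_*\asymp\I$, the bounds \eqref{loc} hold in these coordinates too.

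\paragraph{Regime (I).}
Keep $G$ fixed and reveal the $\theta_i$, which can only lower the minimax risk. The likelihood ratios are then those of $N$ centered Gaussian vectors with covariance $\Sigma_{\beta_u^*}$ on $E_n$. Passing from $V_n$ to $E_n$ adds one row and one column to the matrix in \eqref{IHS}. So the information for $u$ increases by at most $N\|\dot\Sigma\|_{\beta,\op}^2=O(\sqrt{N/\lambda})$, and by Proposition \ref{gain} it tends to $I_3$. The proof of \eqref{lan} applies on $E_n$, and Theorem \ref{hajek} gives the bound.

\paragraph{Regime (II).}
Let $d=\frac12\sqrt N\,\I_*^{-1/2}\nabla\tau^2$. Since $\partial_x\tau^2=(\partial_x\Sigma)(\kk,\kk)$, this vector is bounded by \eqref{loc}, and we may assume $d\to d_\infty$. Let $\chi$ be bounded with $\int\chi\,dG=0$. Consider the submodel
\[
u\mapsto(\beta_u^*,G_u),\qquad dG_u=\big(1-N^{-1/2}(u^\top d)\chi\big)\,dG .
\]
For each $u$, this pair eventually lies in $\mathcal U_R$ for some fixed $R$.

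The linear map $\Delta Y^1\mapsto(Z^1,S_1(\beta))$ has a determinant that does not depend on $\beta$, because $\kk_\beta-\kk_{\beta'}\in V_n$. So the density of one subject is a constant times the product of the Gaussian density of $Z^1$ and $(G*\varphi_\tau)(S_1(\beta))$. Since $\partial_{\tau^2}\varphi_\tau=\frac12\varphi_\tau''$, the score of subject $i$ at $u=0$ is
\[
\I_*^{-1/2}\big[\nabla\mathcal L_i(\beta)+\psi(S_i)\nabla S_i(\beta)\big]+N^{-1/2}d\;r_\chi(S_i),
\qquad r_\chi(s)=\frac{g''}{g}(s)-\E[\chi(\theta_1)\mid S_1=s],
\]
where $\mathcal L_i$ is the contribution of subject $i$ to $\mathcal L$. The first term has conditional mean zero given $S_i$. Hence the total information is $I_3+\E r_\chi(S_1)^2\,dd^\top$.

We have $(g''/g)(S_1)=\tau^{-2}\E[\xi_1^2-1\mid S_1]$, so $r_\chi(S_1)$ is centered with bounded fourth moment. As in \eqref{Jc}, $\E r_\chi(S_1)^2$ converges to its value $\eta_\chi$ at $\tau_\infty$. By Lyapunov's theorem, the total score converges in law to $\mathcal N(0,I_\chi)$, where $I_\chi=I_3+\eta_\chi d_\infty d_\infty^\top$.

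We next check LAN. Fix $u$. For $t\in[0,1]$, let $q_t$ be the joint density of $(\theta_1,\Delta Y^1)$ at the parameter $tu$, with respect to $G\otimes\mathrm{Leb}$. Let $p_t$ be the marginal density of $\Delta Y^1$. By \eqref{loc} and Theorem \ref{hyper},
\[
\|\partial_t\log q_t\|_{L^4(q_t)}\le CN^{-1/2},\qquad
\|\partial_t^2\log q_t\|_{L^2(q_t)}\le C\big(\|\ddot\Sigma\|_\beta+\|\dot\Sigma\|_\beta^2+N^{-1}\big)\le C/N .
\]
For $k=1,2$, the ratio $\partial_t^kp_t/p_t$ is the conditional expectation of $\partial_t^kq_t/q_t$ given $\Delta Y^1$. By Jensen's inequality, $\|\partial_t^2\sqrt{p_t}\|_2\le C/N$. Therefore $W_i=2(\sqrt{p_1/p_0}-1)(\Delta Y^i)$ differs from the score of subject $i$ in direction $u$ by $O(1/N)$ in $L^2$. It follows that $\max_i|W_i|\to0$ and $\sum_iW_i^2\to u^\top I_\chi u$ in probability. Also $\E W_i=-\frac14\E W_i^2$. Hence
\[
2\sum_i\log(1+W_i/2)=\sum_i(W_i-\E W_i)-\tfrac12u^\top I_\chi u+o_\PP(1),
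\]
and the sum on the right equals the total score in direction $u$ up to $o_\PP(1)$. Theorem \ref{hajek} gives the lower bound $\E w(I_\chi^{-1/2}\xi)$.

It remains to show that $\inf_\chi\eta_\chi=0$. Take $\tau=\tau_\infty$. It suffices that the functions $\E[\chi(\theta_1)\mid S_1=\cdot\,]$ be dense among the centered elements of $L^2(g)$. Let $f\in L^2(g)$ be centered and orthogonal to all of them. Then $m(t)=\int f(s)\varphi_\tau(s-t)\,ds$ vanishes for $G$-almost every $t$. For some $c_1,c_2>0$ we have $g(s)\ge c_1\exp\{-(|s|+c_2)^2/(2\tau^2)\}$. By the Cauchy--Schwarz inequality,
\[
\int|f(s)|\,e^{-s^2/(2\tau^2)+a|s|}\,ds<\infty\qquad\text{for all }a>0 .
\]
So $m$ is an entire function. It vanishes on the support of $G$, which has an accumulation point, and hence everywhere. By uniqueness of the Laplace transform, $f=0$. This proves the lower bound.

\paragraph{Attainment.}
Take any sequence $(\beta',G')\in\mathcal U_R$. It satisfies (A3) by Lemma \ref{comp}(b), and the laws $G'\le(1+R)G$ are tight. So Theorem \ref{eff} applies along it, with the information $\I_*'$ computed at $(\beta',G')$. Moreover $\I_*^{-1/2}\I_*'\I_*^{-1/2}\to I_3$. In regime (I) this follows from \eqref{cont} and Proposition \ref{gain}. In regime (II) it follows from \eqref{cont}, \eqref{Om} and \eqref{Jc}, since $G'\to G$ and $\tau(\beta')\to\tau_\infty$. Hence $\I_*^{1/2}(\widetilde\beta-\beta')\dto\mathcal N(0,I_3)$ under $(\beta',G')$. As the sequence was arbitrary, the supremum converges to $\E w(\xi)$. \qed

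\subsection{Proof of Corollary \ref{cdf}}

We have $\widehat\phi_i=\phi_i+\tau_0\xi_i'+\varrho$. Here the $\xi_i'$ are independent standard normal variables, independent of the effects, and $\varrho=(\widehat\sigma^2-\sigma^2)/2$. By Theorem \ref{reml}(i) and \eqref{lamb}, $\varrho=O_\PP((NT)^{-1/2})=o_\PP(\tau_0)$. This gives the first claim.

For the second, $\tau_0\to0$ forces $T\to\infty$, so $\varrho=o_\PP(N^{-1/2})$. Let $F_0=F*\varphi_{\tau_0}$. For a uniform empirical process $\mathbb U_N$,
\[
\sqrt N\big(\widehat F(x)-F(x)\big)=\mathbb U_N\big(F_0(x-\varrho)\big)+\sqrt N\big(F_0(x-\varrho)-F(x)\big).
\]
Taylor's formula and the Gaussian tail bound give
\[
F_0(x-\varrho)=F(x)+\tfrac12\tau_0^2F''(x)+o_\PP(\tau_0^2)+O_\PP(|\varrho|).
\]
So the second term tends to $\frac12b_0F''(x)$. By Donsker's theorem, the first converges in law to $\mathcal N(0,F(x)(1-F(x)))$. \qed

\appendix
\section{Appendix}

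\begin{athm}[Zeros of exponential polynomials; {\cite[Part V]{PS}}]\label{cheb}
Let $b_1,\dots,b_m$ be distinct real numbers and $P_1,\dots,P_m$ nonzero real polynomials. Then $\sum_kP_k(t)e^{b_kt}$ has at most $\sum_k(1+\deg P_k)-1$ real zeros.
\end{athm}

\begin{athm}[Equivalence of moments; {\cite[Chapter 5]{Jan}}]\label{hyper}
If $X$ is a polynomial of degree at most two in jointly Gaussian variables, then $\|X\|_{L^r}\le C_r\|X\|_{L^2}$ for every $r<\infty$.
\end{athm}

\begin{athm}[Morrey's inequality; {\cite[Chapter 4]{AF}}]\label{morrey}
Let $\mathcal O\subset\R^3$ be a closed cube or ball, and let $f$ be a $C^1$ function on $\mathcal O$. With a constant depending only on the size of $\mathcal O$,
\[
\sup_{u\ne u'}\frac{|f(u)-f(u')|^4}{|u-u'|}\le C\int_{\mathcal O}|\nabla f|^4,\qquad
\sup_{\mathcal O}|f|^4\le C\int_{\mathcal O}\big(|f|^4+|\nabla f|^4\big).
\]
Testing against unit vectors gives the same bounds for $f$ with values in a Hilbert space.
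\end{athm}

\begin{athm}[H\'ajek--Le Cam; {\cite[Theorem 3.11.5]{vdVW}}]\label{hajek}
Suppose that a sequence of experiments $(P_u)_{u\in\R^3}$ satisfies, under $P_0$ and for each $u$,
\[
\log(dP_u/dP_0)=u^\top U-\tfrac12u^\top I_0u+o_\PP(1),\qquad U\dto\mathcal N(0,I_0),
\]
with $I_0$ positive definite. Then, for all estimators $\check u$ and every continuous bowl-shaped $w$,
\[
\sup_{A\subset\R^3\ \mathrm{finite}}\ \liminf\ \max_{u\in A}\E_u\,w(\check u-u)\ge\E\,w(I_0^{-1/2}\xi),\qquad \xi\sim\mathcal N(0,I_3).
\]
\end{athm}

\end{document}
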